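# Cubic regularization with a fixed $L_3$ term: the sharp exponent $\sqrt3$ for convex problems in function space

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study cubic regularization with exact model minimization and a fixed parameter. The objective is convex, its second derivative is Lipschitz continuous in the regularizing norm, and the parameter is at least the Lipschitz constant. For the $L_3$-norm we show that the critical exponent for error bounds in terms of the initial distance to a minimizer is $\sqrt3$, rather than $2$. For each finite $p>2$ with $H_0^1\subset L_p$ we construct a functional on $H_0^1$, with a minimizer but with unbounded level sets, on which $L_p$-regularization has unbounded iterates and errors of at least $ck^{-\alpha_p}$. The exponent $\alpha_p<2$ is explicit, and $\alpha_3=\sqrt3$. For $p=3$ we prove an upper bound with every exponent below $\sqrt3$. As an application, for uniformly convex quasi-linear energies with a $W^{1,3}$ term and $0<\sigma<\sqrt3/2$, the $H^1$-error is $O(k^{-\sigma})$ if and only if the gradient of the solution lies in weak $L_{2+\sigma}$.

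**AMS MSC 2020**: 49M15, 90C25, 90C48

**Keywords**: cubic regularization, optimization in function space, worst-case rates

## 1 Introduction

A cubic regularization method adds the third power of a norm to a quadratic model of the objective $f$. This norm has two tasks: it bounds the error of the model, and it determines the direction of the step. In function space the norm best suited to the first task often does not come from an inner product. For semi-linear elliptic energies on $H_0^1$, for example, the model error is bounded by the cube of the $L_3$-norm.

For this reason Schiela [16] developed a framework in which the regularization term can be chosen separately from the norm of the space. He proved global convergence of the derivatives and local superlinear convergence, but no global rate. For non-convex problems, the usual complexity bounds have been extended to Banach spaces [7] and to non-smooth norms [8]. One might therefore expect that leaving the Hilbert setting costs nothing.

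For convex problems, Nesterov and Polyak [13] proved the rate $O(k^{-2})$. Their argument works in any norm, but its constant involves the radius of the initial level set. This is still the standard bound for the basic method, whereas the bounds for accelerated Euclidean variants involve only the initial distance to a minimizer (cf. [6, Sec. 12.2]). Outside inner product spaces the difference may matter. There, gradient flows of convex functions need not be contractive [14], and descent steps may move away from the solution (cf. e.g. [15]). We know of no earlier result on the effect that this has on the rate of cubic regularization.

The aim of this paper is to determine that effect. Throughout, $f$ is convex, $f''$ is Lipschitz continuous in the regularizing norm, the model is minimized exactly, and the parameter $\omega$ is fixed and not smaller than the Lipschitz constant. For $2\le p<\infty$ let
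$$M_p:=\max_{0\le t\le1}\frac{t-t^{p-1}}{1+t^p},\qquad \alpha_p:=\frac{2}{1+3M_p^2}.\tag{1}$$
Then $\alpha_2=2$, $\alpha_3=\sqrt3$, and $\alpha_p\to1/2$ as $p\to\infty$. For $p>2$ we construct a functional on $H_0^1\subset L_p$ on which $L_p$-regularization has an error of at least $ck^{-\alpha_p}$ for all $k$. Its iterates are unbounded, although a minimizer exists. The run is admissible in the framework of [16], and $H^1$-regularization is strictly faster on the same functional. For $p=3$ we show that every exponent below $\sqrt3$ holds for all functionals of the class. For other $p$ our upper and lower exponents agree in the limit of large $\omega$.

The framework of [16] also requires that the regularization term be bounded by the cube of the Hilbert norm. This excludes the natural error model $\|\nabla v\|_{L_3}^3$ for quasi-linear energies. We show that with this model the rate is tied to the integrability of the solution, and that its exponent can be arbitrarily small, even for uniformly elliptic problems.

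Several of our ideas have predecessors. Comparing the growth of a distance with the decrease of the error goes back to DeVore and Temlyakov [3] for greedy approximation, and was used for boosting in [12]. Klusowski and Siegel [9] found the sharp exponent for matching pursuit. Livshits [10] showed that the loss for that method disappears on certain interpolation classes, which parallels our Section 6. The number $2M_p$ is the skewness of $L_p$, introduced and computed by Fitzpatrick and Reznick [5]. Prescribing the iterates first and the objective afterwards is the usual way to build slow examples [2]. Here there are two further difficulties. The example has to be convex and asymptotically extremal for the skewness along its whole trajectory. In the upper bound, the Taylor error of a step has the same order as the effect to be measured.

Sections 2 and 3 fix the setting. Section 4 contains the upper bounds, Section 5 the example, and Section 6 the application to quasi-linear problems.

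Our results have some limits. We do not decide whether the upper bound holds at the endpoint $\sqrt3$. The functional of Section 5 is non-local, so it is not itself a semi-linear energy. Update rules that drive $\omega$ to zero are not covered.

## 2 Functional analytic framework

### 2.1 Assumptions

Let $(X,\|\cdot\|)$ be a real Banach space. Let $|\cdot|$ be a continuous norm on $X$ that is Gâteaux differentiable away from $0$. Completeness of $(X,|\cdot|)$ is not required. For a linear functional $g$ we set $|g|_*:=\sup_{|v|\le1}gv$, which may be infinite. The derivative $J(u)$ of $\frac13|\cdot|^3$ at $u$ is monotone and positively homogeneous of degree $2$, and
$$J(u)u=|u|^3,\qquad |J(u)|_*=|u|^2 .$$

**Assumption 2.1.** The functional $f:X\to\mathbb R$ is convex and twice continuously differentiable, and
$$|(f''_x-f''_y)(v,w)|\le L\,|x-y|\,|v|\,|w|\qquad\forall x,y,v,w\in X.$$

Taylor's formula then yields
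$$\Big|f(x+v)-f(x)-f'_xv-\tfrac12f''_x(v,v)\Big|\le\tfrac L6|v|^3,\qquad |f'_{x+v}-f'_x-f''_x(v,\cdot)|_*\le\tfrac L2|v|^2.\tag{2}$$

The geometry of the norm enters through a number $M\in[0,1]$ such that
$$J(u)v-J(v)u\le2M\qquad\text{whenever }|u|=|v|=1.\tag{3}$$
The choice $M=1$ is always possible.

### 2.2 Examples

**Inner product norms.** Here (3) holds with $M=0$. Moreover,
$$\Big|\frac{u+v}2\Big|^3+\Big|\frac{u-v}2\Big|^3\le\frac{|u|^3+|v|^3}2,\qquad (J(u)-J(v))(u-v)\ge\frac12|u-v|^3.\tag{4}$$
The first inequality follows from the parallelogram law. The left side of the second equals $\frac12(|u|+|v|)\big(|u-v|^2+(|u|-|v|)^2\big)$.

**$L_p$-norms.** For $2<p<\infty$ the functional $J(u)$ has the density $|u|^{3-p}\,|u(z)|^{p-2}u(z)$. By (1) and homogeneity,
$$ab\,\big|a^{p-2}-b^{p-2}\big|\le M_p(a^p+b^p)\qquad\forall a,b\ge0.$$
Integration shows that (3) holds with $M=M_p$, also for functions with values in a Euclidean space.

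For $p=3$ the substitution $r=t+1/t$ gives
$$M_3^2=\max_{r\ge2}\frac{r-2}{(r+2)(r-1)^2}=\frac{2\sqrt3-3}{9},$$
with the maximum at $r=1+\sqrt3$. Hence $1+3M_3^2=2/\sqrt3$ and $\alpha_3=\sqrt3$.

We call $|\cdot|$ an *$L_3$-norm* if $|v|=\|v\|_{L_3}$ or $|v|=\|\nabla v\|_{L_3}$. Such norms satisfy (4), by integration of the Euclidean inequalities.

## 3 Algorithmic framework

**Algorithm 3.1.** Given $x_0\in X$ and $\omega>0$, set $x_{k+1}=x_k+\delta_k$, where $\delta_k$ minimizes
$$m_k(v):=f'_{x_k}v+\frac12f''_{x_k}(v,v)+\frac\omega6|v|^3\qquad\text{over }X.$$

In this section and the next we impose Assumption 2.1 and $\omega\ge L$, and we assume that the minimizers $\delta_k$ exist. In Sections 5 and 6 their existence will be verified.

Two scalings simplify the notation. Replacing $f$ by $2f/\omega$, we assume in all lemmas, propositions and proofs that
$$\omega=2,\qquad L\le2.$$
Replacing $f$ by $\theta^3f(\cdot/\theta)$ and $x_0$ by $\theta x_0$ preserves $L$ and $\omega$ and multiplies all iterates by $\theta>0$.

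We abbreviate $g_k:=f'_{x_k}$, $H_k:=f''_{x_k}$, and
$$s_k:=|\delta_k|,\qquad \pi_k:=f(x_k)-f(x_{k+1}),\qquad q_k:=(g_{k+1}-g_k)\delta_k\ge0.$$
The optimality condition for $\delta_k$ reads
$$g_k+H_k(\delta_k,\cdot)+J(\delta_k)=0.\tag{5}$$

**Lemma 3.2.** *With $r_k:=g_{k+1}-g_k-H_k(\delta_k,\cdot)$ we have*
$$g_{k+1}=-J(\delta_k)+r_k,\qquad |r_k|_*\le\tfrac L2s_k^2,\qquad |g_{k+1}|_*\le2s_k^2,\tag{6}$$
$$\pi_k\ge\big(1-\tfrac L6\big)s_k^3\ge\tfrac23s_k^3,\qquad \pi_k\ge s_k^3-q_k.\tag{7}$$

*Proof.* The statements in (6) follow from (2) and (5). Testing (5) with $\delta_k$ gives $-g_k\delta_k=s_k^3+H_k(\delta_k,\delta_k)$. With (2) this proves the first part of (7). For the second part, convexity gives $\pi_k\ge-g_{k+1}\delta_k=-g_k\delta_k-q_k$. □

Convexity also allows us to bound the second derivative by a distant function value.

**Lemma 3.3.** *Let $x,v\in X$, $0<\theta\le n$, and $\Lambda:=\frac1n\big(f(x+nv)-f(x)\big)-f'_xv$. Then*
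$$f''_x(v,v)\le\frac{2\Lambda}\theta+\frac23\theta|v|^3.$$

*Proof.* By (2) and convexity,
$$\tfrac{\theta^2}2f''_x(v,v)-\tfrac{\theta^3}3|v|^3\le f(x+\theta v)-f(x)-\theta f'_xv\le\theta\Lambda.\qquad□$$

## 4 Convergence theory

We treat two cases together, each with its own constant $\tau_0$.

- **(A)** $|\cdot|$ is an $L_3$-norm and $M=M_3$, or it is an inner product norm and $M=0$. We set $\tau_0:=M^2$.
- **(B)** $|\cdot|$ is any norm as in Section 2.1, and $M$ satisfies (3). We set $\tau_0:=\dfrac{M^2+L/\omega}{1-L/(3\omega)}$.

### 4.1 Curvature along the steps

In a single step the remainder $r_k$ can be comparable to $J(\delta_k)$. To obtain an exponent that does not depend on $L/\omega$, we show that $f$ is almost affine along the steps, on average. The proof starts with the averaging argument of Birkhoff's mean ergodic theorem [1].

**Lemma 4.1.** *Assume (4). For each $\varepsilon>0$ there is $m\in\mathbb N$, depending only on $\varepsilon$, such that*
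$$\sum_{l+m\le k<l'}q_k\le\varepsilon\big(f(x_l)-f(x_{l'})\big)\qquad\text{for all }0\le l\le l'.$$

*Proof.* If $f(x_l)=f(x_{l'})$, all steps in question vanish by (7). Otherwise we may assume that $l=0$ and $f(x_0)-f(x_{l'})=1$. We redefine $x_k:=x_{l'}$ for $k>l'$, so that $\delta_k=0$ and $\pi_k=0$ for $k\ge l'$. Then $\sum_k\pi_k=1$ and $\sum_k s_k^3\le3/2$.

Let $I\ge3$ be an integer, $\bar n:=2I^I$ and $m:=I(2\bar n+1)$. We may assume $l'>m$. Below, $o(1)$ denotes quantities whose modulus is bounded by a function of $I$ alone that tends to $0$ as $I\to\infty$. Comparing $I$ disjoint windows, we find $K\in[\bar n,m]$ with
$$\sum_{|k-K|\le\bar n}\pi_k\le1/I.\tag{8}$$
From now on, sums without a range extend over $K\le k<l'$. It suffices to prove $\sum q_k=o(1)$.

*Step 1: choice of an averaging length.* For sequences $z=(z_k)$ let
$$[z]:=\Big(\sum_{k\ge K}|z_k|^3\Big)^{1/3},\qquad (Tz)_k:=z_{k+1},\qquad A_n:=\frac1n\sum_{0\le j<n}T^j .$$
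The shift $T$ does not increase $[\cdot]$, and $A_{In}\delta$ is an average of shifts of $A_n\delta$. So $[A_{I^i}\delta]$ is non-increasing in $i$. Hence there is $n=I^i$ with $1\le i\le I$ and $[A_n\delta]-[A_{In}\delta]\le2/I$. Put
$$d_k:=(A_n\delta)_k=\frac{x_{k+n}-x_k}n,\qquad \xi_k:=\delta_k-d_k,\qquad\bar\pi_k:=\frac{f(x_k)-f(x_{k+n})}n .$$
If $z$ is a convex combination of $\delta,T\delta,\dots,T^{2n}\delta$, then $[A_{In}z-A_{In}\delta]\le4[\delta]/I$. Since $[z]\ge[A_{In}z]$, it follows that
$$[z]^3\ge[d]^3-o(1).\tag{9}$$

We use (9) twice. For $z=\frac12(d+T^nd)$, the first inequality of (4) gives $[d-T^nd]=o(1)$. The terms with $K\le k<K+n$ in the next sum are controlled by (7) and (8), so
$$\sum|d_{k-n}-d_k|^3=o(1).\tag{10}$$
For $z=d+\xi/10$, convexity gives $\frac1{10}\sum J(z_k)\xi_k\ge\frac13([z]^3-[d]^3)\ge-o(1)$. The second inequality of (4) gives $(J(\delta_k)-J(z_k))\xi_k\ge\frac12(\frac9{10})^2|\xi_k|^3$. Therefore
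$$\sum J(\delta_k)\xi_k\ge\tfrac25[\xi]^3-o(1).\tag{11}$$

*Step 2: the curvature along $d_k$ is small.* Let $\Lambda_k:=-\bar\pi_k-g_kd_k\ge0$. The gradient inequality at $x_k$, evaluated at $x_{k-n}$, reads $\bar\pi_{k-n}+g_kd_{k-n}\ge0$. Thus
$$\Lambda_k\le\bar\pi_{k-n}-\bar\pi_k+g_k(d_{k-n}-d_k).$$
By telescoping and (8), $\sum(\bar\pi_{k-n}-\bar\pi_k)\le1/I$. By (6), $\sum|g_k|_*^{3/2}$ is bounded by an absolute constant. Hölder's inequality and (10) now give $\sum\Lambda_k=o(1)$. Lemma 3.3 yields $\sum H_k(d_k,d_k)\le\frac2\theta\sum\Lambda_k+\theta$ for every $\theta\in(0,1]$. Hence
$$\sum H_k(d_k,d_k)=o(1).\tag{12}$$

*Step 3: the steps are close to their averages.* With $\gamma:=n/(n-1)\le3/2$ we have the convex combination
$$x_{k+1}=\tfrac1nx_{k+n}+\tfrac1\gamma(x_k+\gamma\xi_k).$$
Convexity and (2) imply
$$-\pi_k\le-\bar\pi_k+g_k\xi_k+\tfrac\gamma2H_k(\xi_k,\xi_k)+\tfrac{\gamma^2}3|\xi_k|^3 .$$
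By (5), $g_k\xi_k=-J(\delta_k)\xi_k-H_k(\xi_k,\xi_k)-H_k(d_k,\xi_k)$. Since $H_k$ is positive semi-definite, $-\frac14H_k(\xi_k,\xi_k)-H_k(d_k,\xi_k)\le H_k(d_k,d_k)$. Consequently
$$J(\delta_k)\xi_k\le\tfrac{\gamma^2}3|\xi_k|^3+\pi_k-\bar\pi_k+H_k(d_k,d_k).$$
We sum over $k$, noting that $\sum(\pi_k-\bar\pi_k)\le1/I$ by (8). With (11) and (12) we obtain $(\frac25-\frac{\gamma^2}3)[\xi]^3\le o(1)$. Since $\gamma=1+o(1)$, this means $[\xi]=o(1)$.

*Step 4: conclusion.* We now have $[\delta-T\delta]\le2[\xi]+\frac2n[\delta]=o(1)$. Summation by parts, with $\delta_{l'}=0$, gives
$$\sum q_k=-g_K\delta_K+\sum g_{k+1}(\delta_k-\delta_{k+1}).$$
The first term is at most $2s_{K-1}^2s_K\le3/I$. The second is $o(1)$ by (6) and Hölder's inequality. □

### 4.2 Growth of the distance

Fix a comparison point $v\in X$, not necessarily a minimizer, and write
$$e_k:=f(x_k)-f(v),\qquad B_k:=|x_k-v|.$$
The next lemma shows that any increase of $B_k$ has to be paid for by a decrease of $e_k$.

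**Lemma 4.2.** *For each $\varepsilon>0$ there is $C_\varepsilon$, with $C_\varepsilon=0$ in case (B), such that $e_{k+1}>0$ and $B_{k+1}>\max\{B_k,s_k\}$ imply*
$$e_{k+1}\frac{B_{k+1}-B_k}{B_{k+1}}\le(\tau_0+\varepsilon)\pi_k+C_\varepsilon q_k .$$

*Proof.* Write $s=s_k>0$ and $u=(x_{k+1}-v)/B_{k+1}$. Set $a=J(u)\delta_k/s$ and $a'=-J(\delta_k)u/s^2$. By (3), $a+a'\le2M$. Convexity of the norm and of $f$, together with (6), gives
$$B_{k+1}-B_k\le sa,\qquad e_{k+1}\le B_{k+1}\,g_{k+1}u=B_{k+1}(s^2a'+r_ku).$$
In particular $0<a\le1$, so $aa'\le a(2M-a)\le M^2$. Multiplication yields
$$e_{k+1}\frac{B_{k+1}-B_k}{B_{k+1}}\le M^2s^3+s\,|r_ku|.\tag{13}$$
In case (B) the claim follows from (6) and (7).

In case (A) we estimate $r_ku$ more carefully. Apply Lemma 3.3 at $x_{k+1}$ in the direction $-u$, with $n=B_{k+1}$ and $\theta=s$. Then $\Lambda\le g_{k+1}u\le2s^2$, so $H_{k+1}(u,u)\le5s$. By Assumption 2.1, $f''_x(u,u)\le7s$ on the segment $[x_k,x_{k+1}]$.

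The function $\varphi(\theta):=s^{-3}f''_{x_k+\theta\delta_k}(\delta_k,\delta_k)$ is non-negative and $2$-Lipschitz on $[0,1]$. Its integral is $\hat q:=q_k/s^3$. If $\hat q\le1$, this forces $\varphi(0)\le2\sqrt{\hat q}$, and the Cauchy–Schwarz inequality gives
$$|r_ku|=\Big|\int_0^1\big(f''_{x_k+\theta\delta_k}-H_k\big)(\delta_k,u)\,d\theta\Big|\le\sqrt7\,s^2\big(\sqrt{\hat q}+\sqrt{\varphi(0)}\big)\le7s^2\hat q^{1/4}.$$
For $\hat q>1$ the final bound holds by (6). Young's inequality now gives $s|r_ku|\le\varepsilon s^3+C'_\varepsilon q_k$. Insert this into (13) and use $s^3\le\pi_k+q_k$. □

**Proposition 4.3.** *For each $\tau>\tau_0$ there is $C_0=C_0(\tau,\tau_0)$ such that, whenever $l\le K$ and $e_K>0$,*
$$B_K\le C_0\big(B_l+e_l^{1/3}\big)\Big(\frac{e_l}{e_K}\Big)^{\tau}.$$

*Proof.* We may assume $l=0$ and, by scaling, $e_0=2/3$. Let $\beta_k:=\max\{1,B_k\}$. Choose $\varepsilon\in(0,1)$ such that
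$$(1+\varepsilon^{1/3})(1+\varepsilon)(\tau_0+2\varepsilon)\le\tau.$$
There is $m$, depending only on $\varepsilon$, with
$$C_\varepsilon\sum_{j+m\le k<K}q_k\le\varepsilon e_j\qquad(0\le j\le K).\tag{14}$$
This is trivial in case (B) and follows from Lemma 4.1 in case (A). Call $k<K$ *regular* if $k\ge m$ and $e_{k-m}\le(1+\varepsilon)e_{k+1}$.

For every $k<K$ we have $\log(\beta_{k+1}/\beta_k)\le s_k\le(\frac32e_k)^{1/3}\le1$. If $k\ge m$ is not regular, then $e_k^{1/3}\le C(e_{k-m}^{1/3}-e_{k+1}^{1/3})$ with $C=C(\varepsilon)$. By telescoping, the indices that are not regular contribute at most a constant to $\log(\beta_K/\beta_0)$.

If $k$ is regular, then $s_k^3\le\frac32\pi_k\le\varepsilon$. If in addition $\beta_{k+1}>\beta_k$, then $B_{k+1}=\beta_{k+1}\le(1+\varepsilon^{1/3})\beta_k$, and Lemma 4.2 applies. Thus, for all regular $k$,
$$\log\frac{\beta_{k+1}}{\beta_k}\le(1+\varepsilon^{1/3})(1+\varepsilon)\Big((\tau_0+\varepsilon)\frac{\pi_k}{e_k}+C_\varepsilon\frac{q_k}{e_{k-m}}\Big).$$
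We have $\sum_{k<K}\pi_k/e_k\le\log(e_0/e_K)$. For the second term, write
$$\frac1{e_{k-m}}=\frac1{e_0}+\sum_{j=1}^{k-m}\Big(\frac1{e_j}-\frac1{e_{j-1}}\Big)$$
and exchange the sums. Then (14) gives
$$C_\varepsilon\sum_{m\le k<K}\frac{q_k}{e_{k-m}}\le\varepsilon+\varepsilon\sum_{j=1}^K\Big(1-\frac{e_j}{e_{j-1}}\Big)\le\varepsilon+\varepsilon\log\frac{e_0}{e_K}.$$
Altogether, $\log(\beta_K/\beta_0)\le C+\tau\log(e_0/e_K)$. □

### 4.3 Global rates

**Theorem 4.4.** *Let Assumption 2.1 hold, let $\omega\ge L$, and let $x_k$ be generated by Algorithm 3.1. In either case (A) or (B), for each $0<\alpha<2/(1+3\tau_0)$ there is $C=C(\alpha,\tau_0)$ such that*
$$f(x_k)-f(v)\le C\,\omega\,|x_0-v|^3\,k^{-\alpha}\qquad\forall k\ge1,\ v\in X.\tag{15}$$
*In particular, for an $L_3$-norm (15) holds for every $\alpha\in(0,\sqrt3)$, with a constant that depends only on $\alpha$.*

*Proof.* Fix $K\ge1$. We may assume $e_K>0$ and, by scaling, $|x_0-v|=1$.

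We first bound the initial step. By (2), $m_0(\delta_0)\ge e_1-e_0$ and $m_0(v-x_0)\le\frac23-e_0$. The quadratic part of $m_0$ is convex and has the derivative $-J(\delta_0)$ at $\delta_0$. Hence
$$m_0(v-x_0)-m_0(\delta_0)\ge\tfrac23s_0^3-s_0^2+\tfrac13\ge0 .$$
The left side is at most $\frac23-e_1$. It follows that $e_1\le2/3$, $s_0\le2$ and $B_1\le3$.

Define $\tau>\tau_0$ by $\alpha=2/(1+3\tau)$. Proposition 4.3 with $l=1$ gives $B_k\le Ce_k^{-\tau}$ for $1\le k\le K$. By convexity and (6), $e_{k+1}\le2s_k^2B_{k+1}$. Thus
$$e_{k+1}^{1+\tau}\le Cs_k^2\qquad(1\le k<K).\tag{16}$$
With (7) we obtain $e_k-e_{k+1}\ge c\,e_{k+1}^{1+1/\alpha}$. This implies $e_{k+1}^{-1/\alpha}-e_k^{-1/\alpha}\ge c'>0$: use the mean value theorem if $e_k\le2e_{k+1}$, and the bound $e_k\le e_1$ otherwise. Summation gives $e_K\le CK^{-\alpha}$. □

## 5 An example of slow convergence

Fix $2<p<\infty$. We work first in $\ell_p$, with norm $|\cdot|$ and coordinates $x(i)$, $i\ge1$. Functionals are identified with sequences, and $a^\pm$ denote the positive and negative parts of $a$. Unless stated otherwise, the constants $c,C>0$, those implicit in $\asymp$, and the meaning of "large" depend only on $p$.

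Let $M=M_p$, and let $t\in(0,1)$ attain the maximum in (1). Then $0<M<t$. The optimality condition $1-(p-1)t^{p-2}=pMt^{p-1}$, combined with $M(1+t^p)=t-t^{p-1}$, gives
$$pM=(p-1)t-t^{p-1}.\tag{17}$$

### 5.1 A polygon that moves away from the minimizer

The minimizer will be $0$. Along our trajectory each coordinate first grows at the relative rate $t$ and later decays at the relative rate $1/t$. Every coordinate tends to $0$, while the norm tends to infinity.

For $n\ge1$ define
$$h_n:=\tfrac M2n^{-2/3},\qquad S_n:=\sum_{l<n}h_l,\qquad \varepsilon_n:=\tfrac14e^{-S_n},\qquad Y_n:=\prod_{l<n}(1+th_l).$$
Note that $\sum h_n^2<\infty$, and that $e^{-cS_n}$ decays faster than any power of $n$. Starting from $b_1=E_1=1$, set
$$b_{n+1}^p:=\frac{t^p(1-h_n/t)^p+(1+th_n)^p}{1+t^p}\,b_n^p,\qquad E_{n+1}:=\Big(1-\frac{h_n}M-\varepsilon_n\Big)E_n,$$
and let $\rho_n:=\big(E_n/(Mb_n^3)\big)^{1/2}$. Since $b_{n+1}/b_n=1+Mh_n+O(h_n^2)$, we have
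$$b_n\asymp e^{MS_n},\quad Y_n\asymp e^{tS_n},\quad E_n\asymp e^{-S_n/M},\quad\rho_n\asymp e^{-\lambda S_n},\qquad\lambda:=\frac{1+3M^2}{2M}\ge\sqrt3.\tag{18}$$

The sequence $b_n/Y_n$ decreases strictly to $0$. So there is a positive $y_1\in\ell_p$ with
$$|y_1|=1,\qquad\sum_{i>n}y_1(i)^p=\frac{b_n^p}{(1+t^p)Y_n^p}\quad(n\ge1).$$
Its coordinates decay faster than any power of $i$. The vertices of the polygon are given by
$$y_{n+1}:=y_n+h_nw_n,\qquad w_n(i):=\begin{cases}-y_n(i)/t,&i\le n,\\ t\,y_n(i),&i>n.\end{cases}$$
All $y_n$ are positive, and $y_n(i)=Y_ny_1(i)$ for $i\ge n$. Induction on $n$ shows
$$|y_n|=b_n,\qquad\sum_{i\le n}y_n(i)^p=\frac{t^p\,b_n^p}{1+t^p},\qquad\sum_{i>n}y_n(i)^p=\frac{b_n^p}{1+t^p}.\tag{19}$$
Hence $|w_n|=b_n$ and $J(y_n)w_n=-J(w_n)y_n=Mb_n^3$. After normalization, each pair $(y_n,w_n)$ thus gives equality in (3).

Along the $n$-th edge the derivative of the objective will be $G_n:=-J(\rho_nw_n)$, that is,
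$$G_n(i)=\frac{E_n}{Mb_n^p}\,y_n(i)^{p-1}\cdot\begin{cases}t^{1-p},&i\le n,\\-t^{p-1},&i>n.\end{cases}\tag{20}$$
Let $a_n:=G_n-G_{n+1}$. From $G_ny_n=E_n$ and $G_nw_n=-E_n/M$ we obtain
$$a_ny_{n+1}=\varepsilon_nE_n.\tag{21}$$
Convex interpolation will be possible because $a_j$ separates the part of the polygon before $y_{j+1}$ from the part after it.

**Lemma 5.1.** *For large $j$ and $n$ the following statements hold.*

*(i) $a_jw_{j+1}\le-ch_jE_j$.*

*(ii) $a_j^+y_n\le CE_j$ if $n\ge j+1$, and $a_jy_n\le0$ if $n\ge j+2$.*

*(iii) If $n\le j$, then $a_j^+y_n\ge ch_jE_j/Y_j$ and $a_j^-y_n\le(1-ch_n)\,a_j^+y_n$.*

*Proof.* From (20) and (17) we compute, as $j\to\infty$ and uniformly in $i$,
$$\frac{a_j(i)}{G_j(i)}=\begin{cases}\big(\frac1M+pM+\frac{p-1}t+o(1)\big)h_j,&i\le j,\\[2pt] \big(\frac1M-t^{p-1}+o(1)\big)h_j,&i>j+1.\end{cases}$$
Both leading coefficients are positive, and $G_j(j+1)<0<G_{j+1}(j+1)$. So $a_j$ is positive on $\{i\le j\}$ and negative on $\{i>j\}$. Moreover, $a_j^+$ is a scalar multiple of $G_j^+$, and $a_j^+y_j\asymp h_jE_j$ by (19).

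The definition of $w_n$ gives
$$a_jw_n=-\frac1t\,a_jy_n+\Big(t+\frac1t\Big)\sum_{i>n}a_j(i)y_n(i).\tag{22}$$
For $n=j+1$ the first term is negative by (21), and the sum is at most $-ch_jE_j$ by (19) and (20). This proves (i).

The coordinates $i\le j$ decrease from $y_j$ on, which gives the first part of (ii). By (i) and (21), $a_jy_{j+2}\le(\varepsilon_j-ch_j^2)E_j<0$. For $n\ge j$, (22) yields $a_jy_{n+1}\le(1-h_n/t)\,a_jy_n$. The second part of (ii) follows by induction.

For (iii), let $n\le j$ and $i\le j$. Then
$$\frac{Y_j\,y_n(i)}{Y_n\,y_j(i)}=\prod_{\max\{i,n\}\le l<j}\frac{1+th_l}{1-h_l/t}\ge\exp\big(S_j-S_{\max\{i,n\}}\big)\ge1.\tag{23}$$
Let $r\ge1$ be the mean of these quotients with the weights $y_j(i)^p$, $i\le j$. We have
$$a_j^+y_n=r\,\frac{Y_n}{Y_j}\,a_j^+y_j,\qquad a_j^-y_n=\frac{Y_n}{Y_j}\,a_j^-y_j .$$
The first identity gives the first part of (iii). By (21),
$$a_j^-y_j\le a_j^-y_{j+1}\le a_j^+y_{j+1}\le(1-h_j)\,a_j^+y_j .$$
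It remains to show that $(1-h_j)/r\le1-ch_n$.

If $S_j-S_n\le1$, then $j\le2n$ and $h_j\ge h_n/2$, which suffices. Otherwise choose $l\in[n,j)$ with $1\le S_j-S_l\le2$. For $i\le l$ the quotient in (23) is at least $2$, and $y_j(i)\asymp y_l(i)$. By (19) and $b_l\asymp b_j$, these coordinates carry a fixed positive fraction of the weights. Hence $r\ge1+c$. □

### 5.2 The sequence of iterates

We now follow the polygon in discrete steps. Each corner is spread over many steps, which will make the Lipschitz constant of $f''$ small.

Fix a large $N$. The steps are grouped into consecutive *stages* $n=N,N+1,\dots$. With $T_n:=\lfloor h_n/\rho_n\rfloor$, stage $n$ consists of

- $T_n$ *straight* steps with $g_k:=G_n$, the last of which has the index $k_n$, followed by
- $n^3-1$ *turning* steps with $g_{k_n+r}:=G_{n+1}+(1-r/n^3)a_n$, where $0<r<n^3$.

The last formula also holds for $r=0$ and $r=n^3$. Define $\delta_k$ by $J(\delta_k)=-g_k$. The straight steps equal $\rho_nw_n$ and have the length $\bar s_n:=\rho_nb_n$.

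Let $J(\delta)=-g$ with $g=G_{n+1}+\theta a_n$ and $0\le\theta\le1$. We claim that
$$a_n\delta\le-c\,h_n\bar s_n^3,\qquad|\delta(i)|\le C\rho_ny_n(i)\quad\forall i.\tag{24}$$
Monotonicity of $J$ gives $a_n\delta\le a_n(\rho_{n+1}w_{n+1})$. The first inequality therefore follows from Lemma 5.1(i) and $\rho_nE_n=M\bar s_n^3$. For the second, note that
$$E_{n+1}/b_{n+1}\le gy_{n+1}/b_{n+1}\le|g|_*\le C\bar s_n^2,$$
so that $|\delta|\asymp\bar s_n$. Now use $|\delta(i)|^{p-1}=|\delta|^{p-3}|g(i)|$ and (20).

By (24), the steps of stage $n$ add up to $h_nw_n+z_n$, where $|z_n(i)|\le Cn^3\rho_ny_n(i)$. For $l\ge n$ we have $y_l\le(Y_l/Y_n)y_n$ in each coordinate. Since $t<3/2<\lambda$, (18) gives
$$\sum_{l\ge n}|z_l(i)|\le Ce^{-3S_n/2}\,y_n(i).$$
We set $x_0:=y_N-\sum_{l\ge N}z_l$ and $x_{k+1}:=x_k+\delta_k$. Stage $n$ then starts at $y_n-\sum_{l\ge n}z_l$. Hence for each index $k$ of stage $n$ there is $y\in[y_n,y_{n+1}]$ with
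$$|x_k(i)-y(i)|\le\zeta_n\,y(i)\quad\forall i,\qquad\zeta_n:=Ce^{-3S_n/2}.\tag{25}$$
For $k_n\le k\le k_n+n^3$, (25) holds with $y=y_{n+1}$.

**Lemma 5.2.** *Let $N$ be large and $j\ge N$. The numbers $\theta_{j,r}:=a_jx_{k_j+r}$, $0\le r\le j^3$, are positive and decrease in $r$ with gaps of at least $ch_j\bar s_j^3$. Moreover,*
$$a_jx_k\ge\theta_{j,0}\quad\text{for }k\le k_j,\qquad a_jx_k\le\theta_{j,j^3}\quad\text{for }k\ge k_j+j^3.$$

*Proof.* By (24), $a_jx_k$ decreases by at least $ch_j\bar s_j^3$ in every step of stage $j$ and in every straight step of stage $j+1$. By (21), (25) and Lemma 5.1(ii), $|\theta_{j,r}-\varepsilon_jE_j|\le C\zeta_jE_j$. Since $\zeta_j=o(\varepsilon_j)$, we get
$$\tfrac12\varepsilon_jE_j\le\theta_{j,r}\le2\varepsilon_jE_j .$$
Two ranges of $k$ remain.

Suppose that $k$ belongs to a stage $n<j$. Lemma 5.1(iii) applies to both ends of the edge $[y_n,y_{n+1}]$. With (25) and $\zeta_n=o(h_n)$ we obtain
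$$a_jx_k\ge(ch_n-2\zeta_n)\,a_j^+y\ge c'h_j^2E_j/Y_j\ge2\varepsilon_jE_j .$$
The last inequality uses (18) and $t<1$.

Suppose that $k>k_{j+1}$. Then the point $y$ in (25) can be taken on the polygon at or after $y_{j+2}$. By Lemma 5.1(ii),
$$a_jx_k\le(1+\zeta_j)a_j^+y-(1-\zeta_j)a_j^-y\le2\zeta_j\,a_j^+y\le C\zeta_jE_j\le\tfrac12\varepsilon_jE_j.\qquad□$$

### 5.3 The objective functional

**Theorem 5.3.** *Let $\Omega\subset\mathbb R^d$ be a bounded domain, and let $2<p<\infty$ be such that $X:=H_0^1(\Omega)\hookrightarrow L_p(\Omega)$. Let $|\cdot|$ be the $L_p$-norm, and let $L,\omega,D>0$. Then there are a functional $f$ and a point $x_0\in X$ with the following properties.*

*(i) $f$ satisfies Assumption 2.1, and $f''_x(v,v)\le\Gamma|v|^2$ for some $\Gamma$ and all $x,v\in X$.*

*(ii) $f$ attains its minimum $f(0)=0$, and $|x_0|=D$.*

*(iii) The steps of Algorithm 3.1 exist and are unique. With $c=c(p,L/\omega)>0$ we have*
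$$f(x_k)\ge c\,\omega D^3\,k^{-\alpha_p},\qquad|x_k|\ge c\,D\,k^{(2-\alpha_p)/3}\qquad\forall k\ge1.$$

*Proof.* By the scalings of Section 3 it suffices to treat $\omega=2$, a prescribed $L\in(0,2]$, and any one value of $D$.

*Step 1: definition on $\ell_p$.* Fix a smooth non-decreasing function $\chi$ with $\chi=0$ on $(-\infty,\frac13]$ and $\chi=1$ on $[\frac23,\infty)$. Define $\psi_j$ and $f$ by $\psi_j(0)=0$ and
$$\psi_j'(\theta):=\frac1{j^3}\sum_{r=1}^{j^3}\chi\Big(\frac{\theta-\theta_{j,r}}{\theta_{j,r-1}-\theta_{j,r}}\Big),\qquad f(x):=\sum_{j\ge N}\psi_j(a_jx).$$
Each $\psi_j$ is convex and vanishes on $(-\infty,0]$. So $f$ is convex and non-negative, and $f(0)=0$.

The summands of $\psi_j'$ vary on disjoint intervals of length at least $ch_j\bar s_j^3$. Also $|a_j|_*\le C\bar s_j^2$. The first three derivatives of $x\mapsto\psi_j(a_jx)$ are therefore bounded in norm by
$$C\bar s_j^2,\qquad\frac{C\bar s_j}{j^3h_j},\qquad\frac C{j^3h_j^2}\le Cj^{-5/3},$$
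respectively. All three bounds are summable. Thus $f\in C^3$, $f''$ is bounded, and $f''$ is Lipschitz continuous with constant $CN^{-2/3}$. We choose $N$ so large that this constant is at most $L$.

*Step 2: the run.* Let $k$ belong to stage $n$. By Lemma 5.2, $\psi_j'(a_jx_k)$ equals $0$ for $j<n$ and $1$ for $j>n$. For $j=n$ it equals $1$ if $k\le k_n$, and $1-r/n^3$ if $k=k_n+r$. In all cases $\psi_j''(a_jx_k)=0$. Since $\sum_{j>n}a_j=G_{n+1}$, we conclude that
$$f'_{x_k}=g_k,\qquad f''_{x_k}=0.$$
Hence $m_k(v)=g_kv+\frac13|v|^3$, and its unique minimizer is $\delta_k$.

*Step 3: the rates.* In every straight step of stage $l$ except the last, we have $q_k=0$ and thus $\pi_k\ge\bar s_l^3$ by (7). For $k$ in stage $n$ it follows that
$$f(x_k)\ge\sum_{l>n}(T_l-1)\bar s_l^3\ge c\sum_{l>n}h_lE_l\ge c\,e^{-S_n/M}.$$
By (25) we also have $|x_k|\ge ce^{MS_n}$.

The number of steps in stage $l$ is comparable to $e^{\lambda S_{l+1}}-e^{\lambda S_l}$. Hence $k\asymp e^{\lambda S_n}$ for $k\ge1$, with constants that now depend on $N$ as well. Both estimates in (iii) follow, because $1/(M\lambda)=\alpha_p$ and $M/\lambda=(2-\alpha_p)/3$.

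*Step 4: transfer to $H_0^1(\Omega)$.* Choose disjoint balls in $\Omega$ with radii proportional to $i^{-2}$. Place in them rescaled copies $\phi_i\ge0$ of a smooth bump, normalized in $L_p$. Their $H^1$-norms grow at most polynomially in $i$. Define
$$Ux:=\sum_ix(i)\phi_i,\qquad(Pu)(i):=\int_\Omega\phi_i^{p-1}u .$$
Then $U:\ell_p\to L_p$ is an isometry, $PU$ is the identity, and $|Pu|\le|u|$ by Hölder's inequality. So $f\circ P$ satisfies (i) and has the minimizer $0$.

Each $x_k$ is dominated by a multiple of $y_1$, whose coordinates decay faster than any power. Hence $Ux_k\in H_0^1(\Omega)$. The model of $f\circ P$ at $Ux_k$ is strictly convex and satisfies
$$g_kPv+\tfrac13|v|^3\ge g_kPv+\tfrac13|Pv|^3\ge g_k\delta_k+\tfrac13|\delta_k|^3,$$
with equality for $v=U\delta_k$. Thus $(Ux_k)$ is the run of the algorithm on $f\circ P$. □

**Corollary 5.4.** *Consider the setting of Theorem 5.3 with $\omega\ge L>0$. Let $\alpha^*$ be the supremum of all $\alpha$ for which (15) holds uniformly over all $f$ that satisfy Assumption 2.1, all runs, and all minimizers $v$.*

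*(i) If $p=3$, then $\alpha^*=\sqrt3$.*

*(ii) For every $p$ we have $\alpha^*\le\alpha_p$, and $\alpha^*\to\alpha_p$ as $L/\omega\to0$.*

*(iii) On the functional of Theorem 5.3, Algorithm 3.1 with the $H^1$-norm and a sufficiently large fixed parameter has the error $O(k^{-\alpha})$ for every $\alpha<2$.*

*Proof.* Parts (i) and (ii) combine Theorem 5.3 with cases (A) and (B) of Theorem 4.4. For (iii), the embedding shows that Assumption 2.1 also holds in the $H^1$-norm. The models are then convex, continuous and coercive, so the steps exist. Case (A) applies with $M=0$. □

**Remark 5.5.** For $\omega\ge L$ and large $N$, the example is a run of Algorithm 3.1 of [16], with $H_x=f''_x$, $R_x=|\cdot|^3$, and the update rule proposed at the end of [16, Sec. 3.4]. Conditions (7) and (8) of [16] hold. By (2), every step has an acceptance ratio of at least $1$, so that rule keeps $\omega$ fixed. Global minimizers of the model satisfy the unmodified Cauchy decrease condition.

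It remains to check that the modification of this condition is never switched on. Since $H_{x_k}=0$, every directional minimizer has $|\cdot|$-norm at most $|\delta_k|$. The quotient in the switching test [16, (19)] is thus bounded by a multiple of $\omega\sup_k|\delta_k|$. This lies below any given threshold when $N$ is large. The constant $c$ then depends on this choice of $N$.

**Remark 5.6.** By the argument of [13], a single functional that is slow for all $k$ must have unbounded level sets. Assuming bounded level sets, without a bound on their size, does not improve (15). Indeed, let $p=3$, take the example with Lipschitz constant $L/2$, and add
$$\frac L{12}\int_\Omega\max\{|u(z)|-\varrho,0\}^3\,dz .$$
The level sets become bounded in $L_3$. The iterates are bounded functions, so any prescribed finite number of them remains unchanged if $\varrho$ is large.

## 6 Application to quasi-linear elliptic problems

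Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain, and consider
$$f(u):=\int_\Omega\phi(z,\nabla u(z))\,dz .$$
We assume that $\phi$ is measurable in $z$ and twice continuously differentiable in its second argument $\xi$, with $\phi(\cdot,0)\in L_1$ and $\phi_\xi(\cdot,0)\in L_2$. We further assume that the eigenvalues of $\phi_{\xi\xi}$ lie in a fixed compact subinterval of $(0,\infty)$, and that $\phi_{\xi\xi}$ is $L$-Lipschitz in $\xi$. Then $f$ has a unique minimizer $u_*\in H_0^1(\Omega)$, and $f(u)-f(u_*)$ is comparable to $\|u-u_*\|_{H^1}^2$.

The norm that matches the model error is $|v|:=\|\nabla v\|_{L_3}$. By Hölder's inequality, Assumption 2.1 holds on $X=W_0^{1,3}(\Omega)$. The models are convex, continuous and coercive on this reflexive space, so the steps exist. However, $u_*$ need not belong to $X$.

We use Lipschitz truncation in the following form [4]. For $u\in W_0^{1,1}(\Omega)$ and $\varrho,\theta>0$ there is $v\in W_0^{1,\infty}(\Omega)$ with $\|\nabla v\|_{L_\infty}\le C_\Omega\varrho$, such that $v=u$ almost everywhere outside $\{\mathcal M\nabla u>\varrho\}\cup\{\mathcal Mu>\theta\}$. Here $\mathcal M$ is the Hardy–Littlewood maximal operator, which is bounded on weak $L_q$ for $1<q<\infty$.

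**Theorem 6.1.** *Under these assumptions, let $u_k$ be generated by Algorithm 3.1 from $u_0\in W_0^{1,3}(\Omega)$, with $\omega>0$ and $\omega\ge L$. For $0<\sigma<\sqrt3/2$ the following statements are equivalent.*

*(i) $\|u_k-u_*\|_{H^1}=O(k^{-\sigma})$.*

*(ii) $\operatorname{meas}\{z:|\nabla u_*(z)|>\varrho\}\le C\varrho^{-2-\sigma}$ for some $C$ and all $\varrho>0$.*

*Proof.* Let $F_k:=f(u_k)-f(u_*)$. In this proof, constants may depend on the problem and on $u_0$.

Assume (i). By (7) and Hölder's inequality,
$$|u_{2k}-u_k|\le k^{2/3}\big(\tfrac32F_k\big)^{1/3}\le Ck^{2(1-\sigma)/3}.$$
Since $\sigma<1$, summation gives $|u_k|^3\le Ck^{2-2\sigma}$ when $k$ is a power of $2$. By Chebyshev's inequality,
$$\operatorname{meas}\{z:|\nabla u_*(z)|>2\varrho\}\le C\big(\varrho^{-3}k^{2-2\sigma}+\varrho^{-2}k^{-2\sigma}\big).$$
For $\varrho\ge1$ we choose $k$ comparable to $\sqrt\varrho$. Since $\Omega$ is bounded, (ii) follows.

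Assume (ii). Truncate $u_*$ at the level $\varrho$, with $\theta$ so large that the exceptional set has measure at most $C\varrho^{-2-\sigma}$. Integration of the distribution function gives $\|v-u_*\|_{H^1}^2\le C\varrho^{-\sigma}$ and $|v|^3\le C\varrho^{1-\sigma}$. So for each $F>0$ there is $v\in X$ with
$$f(v)-f(u_*)\le F/2,\qquad|v|\le CF^{-\nu},\qquad\nu:=\frac{1-\sigma}{3\sigma}.\tag{26}$$
The condition $\sigma<\sqrt3/2$ is equivalent to $\nu>M_3^2$. Fix $\tau\in(M_3^2,\nu)$, let $C_0$ be the constant of Proposition 4.3, and choose $Q>1$ with $C_0(2Q)^\tau Q^{-\nu}\le\frac12$.

We may assume that $F_k>0$ for all $k$. We claim that $W_k:=|u_k|F_k^\nu$ is bounded. Given $K$, let $l\le K$ be the first index with $F_l\le QF_K$, and take $v$ from (26) with $F=F_K$. For this comparison point, $e_K\ge F_K/2$ and $e_l/e_K\le2Q$. Proposition 4.3 gives
$$|u_K|\le C_0(2Q)^\tau|u_l|+CF_K^{-\nu}.$$
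If $l=0$, then $W_K\le C$. Otherwise $|u_l|\le|u_{l-1}|+(\frac32F_0)^{1/3}$ and $F_{l-1}>QF_K$, so $W_K\le\frac12W_{l-1}+C$. The claim follows by induction.

Finally, take $v$ from (26) with $F=F_{k+1}$. Convexity and (6) yield
$$\tfrac12F_{k+1}\le g_{k+1}(u_{k+1}-v)\le Cs_k^2F_{k+1}^{-\nu}.$$
This is (16) with $\nu$ in place of $\tau$. As there, $F_k\le Ck^{-2/(1+3\nu)}=Ck^{-2\sigma}$, which is (i). □

**Example 6.2.** We use Meyers' coefficient [11]. Let $\Omega$ be the unit disc, and let the symmetric matrix $A(z)$ have the eigenvalue $\kappa\ge11$ in the radial direction and $1$ in the tangential direction. Set
$$\phi(z,\xi)=\tfrac12A(z)(\xi+\mathbf e)\cdot(\xi+\mathbf e),\qquad \mathbf e=(1,0).$$
In polar coordinates, $u_*=(r^{1/\sqrt\kappa}-r)\cos\vartheta$. Condition (ii) holds exactly for
$$\sigma\le\sigma_\kappa:=\frac2{\sqrt\kappa-1},$$
and $\sigma_\kappa<\sqrt3/2$. For every fixed $\omega>0$ the $H^1$-error is therefore $O(k^{-\sigma_\kappa})$, and no larger exponent is valid. The same is true for the non-linear problem obtained by adding $(1+|\xi-\nabla u_*(z)|^2)^{1/2}$ to $\phi$, since the minimizer does not change.

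The implication from (i) to (ii) uses only an inequality $\pi_k\ge cs_k^3$. By [16, (13) and (25)], this inequality holds for all accepted directional minimizers, as long as $\omega$ stays bounded away from zero. For such implementations, the local superlinear convergence of [16, Thm. 4.14] thus does not extend to the regularization term $\|\nabla v\|_{L_3}^3$, however the search directions are chosen.

## References

[1] G. Birkhoff. The mean ergodic theorem. *Duke Math. J.*, 5:19–20, 1939.

[2] C. Cartis, N. I. M. Gould, and Ph. L. Toint. On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization. *SIAM J. Optim.*, 20(6):2833–2852, 2010.

[3] R. A. DeVore and V. N. Temlyakov. Some remarks on greedy algorithms. *Adv. Comput. Math.*, 5:173–187, 1996.

[4] L. Diening, J. Málek, and M. Steinhauer. On Lipschitz truncations of Sobolev functions (with variable exponent) and their selected applications. *ESAIM Control Optim. Calc. Var.*, 14:211–232, 2008.

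[5] S. Fitzpatrick and B. Reznick. Skewness in Banach spaces. *Trans. Amer. Math. Soc.*, 275:587–597, 1983.

[6] A. V. Gasnikov et al. How to look inside the black box: a survey of Yu. E. Nesterov's contributions. arXiv:2611.07114, 2026.

[7] S. Gratton, S. Jerad, and Ph. L. Toint. Hölder gradient descent and adaptive regularization methods in Banach spaces for first-order points. arXiv:2104.02564, 2021.

[8] S. Gratton and Ph. L. Toint. Adaptive regularization minimization algorithms with non-smooth norms. *IMA J. Numer. Anal.*, 43(2):920–949, 2023.

[9] J. M. Klusowski and J. W. Siegel. Sharp convergence rates for matching pursuit. arXiv:2307.07679, 2023.

[10] E. D. Livshits. Rate of convergence of pure greedy algorithms. *Math. Notes*, 76:497–510, 2004.

[11] N. G. Meyers. An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations. *Ann. Scuola Norm. Sup. Pisa (3)*, 17:189–206, 1963.

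[12] I. Mukherjee, C. Rudin, and R. E. Schapire. The rate of convergence of AdaBoost. arXiv:1106.6024, 2011.

[13] Yu. Nesterov and B. T. Polyak. Cubic regularization of Newton method and its global performance. *Math. Program.*, 108:177–205, 2006.

[14] S. Ohta and K.-T. Sturm. Non-contraction of heat flow on Minkowski spaces. arXiv:1009.2312, 2010.

[15] P. Richtárik and X. Qian. Broximal gradient descent in general norms: convergence without Fejér monotonicity. arXiv:2611.24645, 2026.

[16] A. Schiela. A flexible framework for cubic regularization algorithms for non-convex optimization in function space. Preprint, version of November 3, 2017.
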